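\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,latexsym}

\newtheorem{theo}{Theorem}[section]
\newtheorem{prop}[theo]{Proposition}
\newtheorem{lem}[theo]{Lemma}
\newtheorem{cor}[theo]{Corollary}
\newtheorem{df}[theo]{Definition}
\newtheorem{ques}[theo]{Question}
\numberwithin{equation}{section}

\newcommand{\pp}{\mathbf p}
\newcommand{\qq}{\mathbf q}
\newcommand{\vv}{\mathbf v}
\newcommand{\E}{\mathbb E}
\newcommand{\cA}{\mathcal A}
\newcommand{\cE}{\mathcal E}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\cN}{\mathcal N}
\newcommand{\cT}{\mathcal T}
\newcommand{\om}{\omega}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\pf}{\noindent{\bfseries Proof:} }
\newcommand{\done}{\hfill$\Box$\vspace{.4cm}}

\begin{document}

\title{\bfseries The Iterated Prisoner's Dilemma:\\ Good Strategies of Every Memory\\ and Their Abundance}
\author{Claude}
\date{Autonomous unpublished manuscript}
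\maketitle

\begin{abstract}
Akin described the good memory-one plans for the iterated Prisoner's Dilemma by two linear inequalities. In the same setting, with long run average payoffs and no errors, we characterize the good plans and the plans of Nash type among all plans of memory $n$, for every $n$. The good plans always form a contractible set, which is not convex once $n\ge2$. For long memory, goodness is decided, for all but an exponentially small fraction of the agreeable plans, by comparing the reward $R$ with one number $\gamma$ that depends only on the payoffs. In Lebesgue measure, the fraction of agreeable plans that are good is $1-e^{-\Theta(n)}$ if $\gamma<R$ and $e^{-\Theta(n2^n)}$ if $\gamma>R$. The case $\gamma=R$, a null set of payoffs, is left open. In the donation game the transition occurs at a benefit-to-cost ratio between $2$ and $3.6$.
\end{abstract}

\section{The Iterated Prisoner's Dilemma}

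Two players, X and Y, each choose between cooperation, $c$, and defection, $d$. We write $xy$ for the outcome in which X plays $x$ and Y plays $y$, and we put $Z=\{cc,cd,dc,dd\}$. In this order the outcomes pay $(R,S,T,P)$ to X and $(R,T,S,P)$ to Y, where
\begin{equation}\label{pd}
T>R>P>S\qquad\mbox{and}\qquad 2R>T+S.
\end{equation}
A positive affine change of the payoffs affects none of our questions. So, unless other values are displayed, $T=1$ and $S=0$. Let $u(z)\in[0,1]$ be the payoff to Y at the outcome $z$, and let $r(z)=u(z)-R$.

The game is repeated forever. A \emph{general plan} is any rule, pure or mixed, for responding to the whole past. A \emph{limit distribution} $\vv$ is a limit point of the Ces\`aro averages of the distributions of the successive outcomes. The expected payoffs under $\vv$ are denoted $s_X$ and $s_Y$. By (\ref{pd}), $s_X=s_Y=R$ iff $v_{cc}=1$.

A player with memory $n$ sees a \emph{state} $\om\in\Omega=Z^n$, the list of the last $n$ outcomes. For a word $w$ in the alphabet $Z$, let $\om\cdot w$ consist of the last $n$ letters of $\om w$. A \emph{plan of memory $n$} is a vector $\pp\in[0,1]^\Omega$. In state $\om$ it plays $c$ with probability $p_\om(c)=p_\om$ and $d$ with probability $p_\om(d)=1-p_\om$. It takes over after an \emph{opening} of $n$ rounds, which supplies the initial state. Let $o=(cc,\dots,cc)$. The plan is \emph{agreeable} when $p_o=1$. The agreeable plans form a cube $\cA_n$ of dimension $4^n-1$, on which $\vol$ denotes Lebesgue measure.

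The next definition is Akin's [1], with the memory left free.

\begin{df}
Let X use an agreeable plan $\pp$. It is \emph{of Nash type} if $s_Y\le R$ for every opening, every general plan of Y and every limit distribution. It is \emph{good} if, in all of these cases, $s_Y\ge R$ implies $s_X=s_Y=R$. We write $\cG_n\subset\cN_n\subset\cA_n$ for the sets of good plans and of plans of Nash type.
\end{df}

Building on Press and Dyson [11], Akin settled the case $n=1$.

\begin{theo}[{[1], Theorem 1.5}]\label{akin}
An agreeable memory-one plan other than $(1,1,0,0)$ is of Nash type iff
\[
(T-R)\,p_{dc}\le(R-S)(1-p_{cd})\quad\mbox{and}\quad (T-R)\,p_{dd}\le(R-P)(1-p_{cd}).
\]
It is good iff both inequalities are strict.
\end{theo}

Hilbe, Traulsen and Sigmund [7] carried the memory-one theory over to discounted payoffs. For longer memory the explicit results concern special plans. Particular cooperative equilibria of memory $n$ are found in [5]. Glynatsi, Nowak and Hilbe [4] study reactive plans, which see only the opponent's last $n$ plays. They give a finite test for every $n$, explicit inequalities for $n\le3$, and inequalities for all $n$ when the plan only counts the opponent's cooperations. Lesigang, Hilbe and Glynatsi [8] find all symmetric equilibria among reactive plans of memory one in additive games. Stewart and Plotkin [13] measure the prospects of cooperation by the volume of the cooperative plans that resist invasion, and they compute how such volumes vary with memory for plans that count past cooperations. For $n\ge2$ the reactive and the counting plans are null sets in $\cA_n$. Here we deal with the whole cube.

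Call a pair $(\om,y)$ other than $(o,c)$ a \emph{departure}, and let $\cE$ be the set of departures. For $\pp\in\cA_n$ and $h:\Omega\to\mathbb R$ define the \emph{slack}
\begin{equation}\label{slack}
D_{\pp,h}(\om,y)\ =\ h(\om)-\sum_{x\in\{c,d\}}p_\om(x)\,\big[\,r(xy)+h(\om\cdot xy)\,\big].
\end{equation}
It vanishes at $(o,c)$. We call $h$ a \emph{weak potential} for $\pp$ if $D_{\pp,h}\ge0$ on $\cE$, and a \emph{strict potential} if $D_{\pp,h}>0$ on $\cE$.

A pure reply $\qq:\Omega\to\{c,d\}$ of Y turns the states into a Markov chain. A \emph{test} is a pure reply with $\qq(o)=d$, together with a terminal set (a minimal nonempty closed set) of this chain. The stationary distribution on the terminal set gives a payoff $s_Y$. Let $g(\pp)$ be the largest value of $s_Y-R$ over the finitely many tests.

\begin{theo}\label{char}
Let $\pp$ be an agreeable plan of memory $n\ge1$. Then
\begin{equation}\label{dual}
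-g(\pp)\ =\ \max_h\ \min_{\cE}\ D_{\pp,h}.
\end{equation}
\begin{itemize}
\item[(a)] $\pp$ is of Nash type iff it has a weak potential, iff $g(\pp)\le0$.
\item[(b)] $\pp$ is good iff it has a strict potential, iff $g(\pp)<0$.
\item[(c)] If $\pp$ is of Nash type, there is a constant $C$ such that, for every opening, every general plan of Y and every $K$, the next $K$ outcomes satisfy
\[
\E\sum_{t=1}^K r(z_t)\ \le\ C+g(\pp)\,\E\,\#\{t\le K:z_t\ne cc\}.
\]
\end{itemize}
\end{theo}

The tools behind this criterion are standard. A best reply to a plan of finite memory solves a Markov decision problem and can be taken pure [9, 14], and (\ref{dual}) is linear programming duality for such a problem [12]. Removing the pair $(o,c)$ is what lets the criterion separate good plans from those of Nash type. We need it for the two theorems that follow.

Akin deduced from his inequalities that the good memory-one plans form a convex set, the interior of the set of plans of Nash type. Convexity is special to memory one, but a good deal of the picture survives.

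\begin{theo}\label{shape}
Fix any payoffs satisfying (\ref{pd}).
\begin{itemize}
\item[(a)] For every $n$, the set $\cG_n$ is open in $\cA_n$ and contractible.
\item[(b)] Within the open cube, where $0<p_\om<1$ for all $\om\ne o$, the set $\cG_n$ is the interior of $\cN_n$ and $\cN_n$ is the closure of $\cG_n$. Furthermore, $\vol\cG_n=\vol\cN_n$.
\item[(c)] For $n\ge2$, neither $\cG_n$ nor $\cN_n$ is convex.
\end{itemize}
\end{theo}

So for $n\ge2$ no list of linear inequalities in $\pp$ can play the part of Theorem \ref{akin}. Our main result says that for long memory a single inequality, in which $\pp$ does not appear at all, gives the right answer for nearly every plan. Define random variables by $W_0=0$ and, in distribution,
\begin{equation}\label{rec}
W_{k+1}=\max_{y\in\{c,d\}}\Big\{U\big[u(cy)+W_k^{cy}\big]+(1-U)\big[u(dy)+W_k^{dy}\big]\Big\}.
\end{equation}
Here $U$ is uniform on $[0,1]$, the four $W_k^z$ are copies of $W_k$, and all five are independent. We will see that the limit
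\[
\gamma\ =\ \lim_{k\to\infty}\ \E W_k/k
\]
exists. It is the best payoff per round that Y can get from a known, randomly chosen plan with unlimited memory.

\begin{theo}\label{main}
Fix payoffs satisfying (\ref{pd}) with $\gamma\ne R$. There is a $\delta>0$ such that the following hold for all sufficiently large $n$.
\begin{itemize}
\item[(a)] If $\gamma<R$, then
$\quad\frac12e^{-7n}\ \le\ 1-\vol\cG_n\ \le\ e^{-\delta n}$.
\item[(b)] If $\gamma>R$, then
$\quad\frac12e^{-7n2^n}\ \le\ \vol\cG_n\ \le\ e^{-\delta n2^n}$.
\end{itemize}
\end{theo}

Thus the order of the exponent is determined on both sides of the threshold. In case (a) an agreeable plan can be chosen blindly, and it will almost always stabilize cooperation against every opponent. In case (b) good plans are doubly exponentially rare. The exponent there is of order $n2^n$, far below the dimension $4^n-1$, because X need only arrange her play at the $2^n$ states in which she has defected throughout.

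\begin{cor}\label{don}
The payoffs with $\gamma=R$ form a null set. In the donation game $(T,R,P,S)=(b,b-1,0,-1)$, with $b>1$, there is a number $b^*$ with $2\le b^*<3.6$ such that $\vol\cG_n\to1$ for $b>b^*$ and $\vol\cG_n\to0$ for $b<b^*$. For Axelrod's payoffs $(T,R,P,S)=(5,3,1,0)$, $\vol\cG_n\to0$.
\end{cor}

Section 2 contains the proofs of Theorems \ref{char} and \ref{shape}. Section 3 analyzes the recursion (\ref{rec}), and Section 4 proves Theorem \ref{main}.

\section{Good Plans and Their Potentials}

We start with a telescoping identity. It extends the argument of Hilbe, Nowak and Sigmund [6] which Akin uses for memory one. Let $\om_0$ be the initial state, $z_t=x_ty_t$ the $t^{th}$ outcome after the opening, and $\om_t=\om_{t-1}\cdot z_t$.

\begin{lem}
If X uses $\pp$ and Y uses any general plan, then for every $h$ and $K$,
\begin{equation}\label{tele}
\E\sum_{t=1}^K r(z_t)\ =\ \E\big[h(\om_0)-h(\om_K)\big]-\E\sum_{t=1}^K D_{\pp,h}(\om_{t-1},y_t).
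\end{equation}
\end{lem}

\pf Given the past and $y_t$, the play $x_t$ has law $p_{\om_{t-1}}$. So the conditional mean of $r(z_t)+h(\om_t)-h(\om_{t-1})$ is $-D_{\pp,h}(\om_{t-1},y_t)$. Sum over $t$. \done

\noindent{\bfseries Proof of Theorem \ref{char}:} Consider the linear program of minimizing $g$ over the pairs $(g,h)$ with $g+D_{\pp,h}\ge0$ on $\cE$. Its dual maximizes the mean of $r$ over the probability vectors $f$ on $\cE$ that are balanced, in the sense that
\[
\sum_y f(\om',y)\ =\ \sum_{(\om,y)\in\cE}\ \sum_{x:\ \om\cdot xy=\om'}f(\om,y)\,p_\om(x)\qquad\mbox{for all }\om'.
\]
Both programs are feasible, since any test gives a balanced vector. So there are optimal solutions $(g,h)$ and $f$, and $D_{\pp,h}=-g$ on the support of $f$.

A test uses only departures, so (\ref{tele}) shows that it has $s_Y-R\le g$. Now at each state charged by $f$ choose a play $y$ with $f(\om,y)>0$, and choose $d$ elsewhere. By balance, the charged states form a closed set for this reply, and so they contain a terminal set. For the resulting test, (\ref{tele}) gives $s_Y-R=g$. Hence $g=g(\pp)$, which is (\ref{dual}). In particular, the conditions on potentials in (a) and (b) are equivalent to those on $g(\pp)$.

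Suppose that $g(\pp)\le0$, and apply (\ref{tele}) to the optimal $h$. Every outcome other than $cc$ comes from a departure, whose slack is at least $-g(\pp)$. This gives the inequality in (c), with $C=\max h-\min h$. In the limit,
\[
s_Y\ \le\ R+g(\pp)(1-v_{cc}).
\]
So $\pp$ is of Nash type, and it is good if $g(\pp)<0$.

Conversely, a test can be realized by an opening which lies in its terminal set. Its limit distribution has $v_{cc}<1$, because Y defects at $o$. So every test has $s_Y\le R$ when $\pp$ is of Nash type, and $s_Y<R$ when $\pp$ is good. \done

\noindent{\bfseries Remarks:} (a) Let $n=1$ and $p_{cd}<1$, and put $\theta=(1-R)/(1-p_{cd})$. Let $h(z)=\theta-r(z)$ if X cooperated in $z$, and $h(z)=-r(z)$ otherwise. For either $y$, the slacks at $cc,cd,dc,dd$ are
\[
0,\qquad 0,\qquad R-\theta p_{dc},\qquad R-P-\theta p_{dd}.
\]
So the inequalities of Theorem \ref{akin} say exactly that this $h$ is a weak potential. When they are strict, a small increase of $\theta$, followed by a small decrease of $h(cd)$, makes $h$ a strict potential.

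(b) For a test with terminal set $I$, let $\mathbf M$ be the transition matrix on $I$. The stationary weight of $\om\in I$ is proportional to the positive principal minor $\Delta_\om$ of $\mathrm{Id}-\mathbf M$ which omits $\om$. So $s_Y-R$ has the sign of
\begin{equation}\label{poly}
F(\pp)\ =\ \sum_{\om\in I}\Delta_\om\; r(\mbox{last letter of }\om).
\end{equation}
This polynomial is affine in each $p_\om$ separately, since $p_\om$ occurs in only one row. The conditions $F\le0$ and $F<0$, taken over all tests, are the memory-$n$ form of Akin's inequalities.
\vspace{.4cm}

Let $Grim$ be the agreeable plan with $p_\om=0$ for all $\om\ne o$. The indicator function $h_0$ of $\{o\}$ is a strict potential for it. Indeed, the slack is $R$ at $(o,d)$, and it is $-r(dy)>0$ at $(\om,y)$ for $\om\ne o$.

For a single decision maker, the policies that achieve a given reward are known to form a connected set [10, 15]. In part (a) below the plan must instead work against all replies at once.
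\vspace{.4cm}

\noindent{\bfseries Proof of Theorem \ref{shape}:} (a) Let $\Gamma$ be the set of pairs $(\pp,h)$ with $h$ a strict potential for $\pp$. It is open in $\cA_n\times\mathbb R^\Omega$. Its projections are $\cG_n$ and a set $\cH$ of functions, and so both of these are open. The slack is affine in $h$ for fixed $\pp$ and affine in $\pp$ for fixed $h$. Hence both projections have convex fibers. Gluing locally constant choices by partitions of unity, we get continuous maps $\eta:\cG_n\to\cH$ and $\pi:\cH\to\cG_n$ with $(\pp,\eta(\pp))\in\Gamma$ and $(\pi(h),h)\in\Gamma$.

Adding a constant to $h$ changes no slack. Also, $\cH$ is closed under pointwise minimum. For if $(\pp,h)$ and $(\pp',h')$ lie in $\Gamma$, then $\min(h,h')$ is a strict potential for the plan which follows $\pp$ where $h\le h'$ and follows $\pp'$ elsewhere.

We contract $\cG_n$ in three stages, each continuous in $\pp$. First move along the segment from $\pp$ to $\pi(\eta(\pp))$. Its ends share the strict potential $\eta(\pp)$. Next follow the path
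\[
\pi\big(\min(\eta(\pp),\,h_0+t)\big),
\]
with $t$ decreasing linearly from $\max(\eta(\pp)-h_0)$ to $\min(\eta(\pp)-h_0)$. This ends at a plan with strict potential $h_0$. Finally, move along the segment from that plan to $Grim$.

(b) On the open cube the terminal sets of a pure reply do not depend on $\pp$. So there $\cN_n$ and $\cG_n$ are defined by $F\le0$ and by $F<0$, for one finite list of polynomials (\ref{poly}). Since $\cG_n$ is open and contains $Grim$, it meets the open cube. Hence no $F$ vanishes identically, and the two sets differ by a null set. Each $F$ is harmonic, being affine in each variable, and so it has no local maximum with value $0$. It follows that a plan of the open cube in $\cN_n\setminus\cG_n$ is not interior to $\cN_n$.

Clearly $\cN_n$ is closed relative to the open cube. It remains to show that an open subset $O$ of the open cube which meets $\cN_n$ contains a good plan. Call a departure \emph{tight} when its slack is $0$. Choose $\pp\in O$ and a weak potential $h$ for it with as few tight departures as possible. Let $B$ be the set of states at which some departure is tight, and suppose that $B\neq\emptyset$.

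If a tight departure led with positive probability to a state $\om'\notin B$, a small decrease of $h(\om')$ would remove it from the tight ones without creating others. So tight departures lead only into $B$. Let $\om$ maximize $h-h_0$ on $B$, and let $(\om,y)$ be any tight departure at $\om$. The state to which $Grim$ moves from $(\om,y)$ is possible under $\pp$, and so it lies in $B$. Therefore
\[
D_{Grim,h}(\om,y)\ \ge\ D_{Grim,h_0}(\om,y)\ >\ 0.
\]
If $\om=o$, the left side equals $D_{\pp,h}(\om,y)=0$, which is absurd. If $\om\ne o$, a small decrease of $p_\om$ makes all the slacks at $\om$ positive and changes no others, contradicting minimality. So $B$ is empty and $\pp$ is good.

(c) The plans of memory two sit affinely inside $\cA_n$, so we may take $n=2$. For $\alpha,\beta,\epsilon\in(0,1)$ let
\[
p_o=1,\qquad p_{(dd,dd)}=\alpha,\qquad p_{(dd,cd)}=\beta,\qquad p_{(cd,cd)}=1-\epsilon,
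\]
with all other entries $0$. In a test, $o$ is left at once and is never entered from another state. On the terminal set, either X always defects, so that $s_Y<R$, or her plays form alternating runs of $c$ and $d$. A run of $c$ has mean length at most $1+\beta/\epsilon$, with $r\le1-R$ in each round. A run of $d$ has mean length at least $1+1/\alpha$, with $r\le P-R$ in each round. All of these bounds are attained when Y always defects. Hence the plan is of Nash type iff
\[
\beta\ \le\ \epsilon\Big[\frac{R-P}{1-R}\Big(1+\frac1\alpha\Big)-1\Big],
\]
and it is good iff the inequality is strict. For small fixed $\epsilon$, the right side lies in $(0,1)$ on an interval of $\alpha$, and it is strictly convex in $\alpha$. So there are two good plans whose midpoint is not of Nash type. \done

\section{Playing Against a Random Plan}

Attach independent uniform labels $U_w$ to the finite words $w$ in the alphabet $Z$. Let X cooperate with probability $U_w$ after the history $w$. By backward induction, the largest expected total payoff which Y, knowing the labels, can obtain in $k$ rounds is the variable $W_k$ of (\ref{rec}). Put $a_k=\E W_k$. Since $0\le u\le1$, we have $0\le a_{k+1}-a_k\le1$.

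\begin{lem}\label{gam}
The limit $\gamma$ exists and equals $\sup_k a_k/k$. It is a convex function of the payoffs, and for every $\lambda>0$,
\begin{equation}\label{bounds}
\frac{T+P}2\ \le\ \gamma\ \le\ \frac1\lambda\ln\Big[\frac{e^{\lambda R}-e^{\lambda S}}{\lambda(R-S)}+\frac{e^{\lambda T}-e^{\lambda P}}{\lambda(T-P)}\Big].
\end{equation}
\end{lem}

\pf Y can play optimally for $k$ rounds and then optimally for $l$ more. The labels used in the second stage are independent of the first stage. So $a_{k+l}\ge a_k+a_l$, and Fekete's lemma gives the first claim. Each $W_k$ is a maximum of linear functions of the payoffs, which gives convexity. The lower bound in (\ref{bounds}) is $a_1$.

For the upper bound put $\bar u_y=Uu(cy)+(1-U)u(dy)$. By convexity of the exponential,
\[
e^{\lambda W_{k+1}}\ \le\ \sum_y e^{\lambda\bar u_y}\Big(Ue^{\lambda W_k^{cy}}+(1-U)e^{\lambda W_k^{dy}}\Big).
\]
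Hence $e^{\lambda a_k}\le\E e^{\lambda W_k}\le(\E e^{\lambda\bar u_c}+\E e^{\lambda\bar u_d})^k$. The sum in parentheses is the bracket in (\ref{bounds}). \done

We will take a union bound over all $4^n$ states while looking ahead only about $n/4$ rounds. For this an exponential tail bound is not enough unless its rate can be made as large as we please. The next result provides that. Its first step is the device of Dekking and Host [3] for branching random walks.

\begin{prop}\label{mgf}
For every $\lambda>0$,
\[
C(\lambda)\ =\ \sup_k\ \E\, e^{\lambda(W_k-a_k)}\ <\ \infty .
\]
\end{prop}

\pf Put $A_y=UW_k^{cy}+(1-U)W_k^{dy}$, so that
\[
\max(A_c,A_d)\ \le\ W_{k+1}\ \le\ 1+\max(A_c,A_d).
\]
The left inequality gives $a_{k+1}\ge a_k+\frac12\E|A_c-A_d|$, and so $\E|A_c-A_d|\le2$. Averaging out $U$ and $W_k^{dc}-W_k^{dd}$, Jensen's inequality gives $\E|W_k^{cc}-W_k^{cd}|\le4$. It follows that $\E|W_k-a_k|\le4$. So $\xi_k=(W_k-a_k)_+$ has $\E\xi_k\le2$.

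The right inequality gives
\[
\xi_{k+1}\ \le\ 1+\max_y\big(U\xi_k^{cy}+(1-U)\xi_k^{dy}\big).
\]
Fix a large integer $m$, put $x=4m/\ln m$, and assume that $\|\xi_k\|_m\le x$. Write $\mu_i=\E\xi_k^i$. The moments are log-convex, so $\mu_i\mu_{m-i}\le\mu_1\mu_{m-1}\le2x^{m-1}$ for $0<i<m$. By the beta integral,
\[
\E\big(U\xi_k^{cy}+(1-U)\xi_k^{dy}\big)^m\ =\ \frac1{m+1}\sum_{i=0}^m\mu_i\mu_{m-i}\ \le\ \frac{2x^m}m+2x^{m-1}.
\]
Bounding the $m^{th}$ power of the maximum by the sum of the $m^{th}$ powers, we obtain
\[
\|\xi_{k+1}\|_m\ \le\ 1+x\Big(\frac4m+\frac4x\Big)^{1/m}.
\]
For $m$ beyond an absolute constant, $4/m+4/x\le m^{-1/2}$, and $m^{-1/(2m)}\le1-1/x$. Hence $\|\xi_{k+1}\|_m\le x$.

Since $\xi_0=0$, induction gives $\|\xi_k\|_m\le4m/\ln m$ for all $k$ and all large $m$. So the $m^{th}$ term in the power series of $\E e^{\lambda\xi_k}$ is at most $(4e\lambda/\ln m)^m$ for large $m$. The earlier terms are also bounded uniformly in $k$. \done

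\noindent{\bfseries Proof of Corollary \ref{don}, given Theorem \ref{main}:} In the donation game, (\ref{bounds}) gives $\gamma\ge b/2$, so that $\gamma>R$ for $b<2$. It also gives
\[
e^{\lambda(\gamma-R)}\ \le\ (1+e^\lambda)/(\lambda b).
\]
With $\lambda=5/4$ we have $e^\lambda<3.5$, and so $\gamma<R$ for $b\ge3.6$. Now $(\gamma-R)/b$ is the value of $\gamma-R$ at the payoffs $(1,1-t,0,-t)$ with $t=1/b$. It is convex in $t$, negative for $t\le1/3.6$ and positive for $t>1/2$. So it has exactly one zero in $(0,1)$, and this defines $b^*$.

Since the convex function $\gamma-R$ takes a negative value, its zero set lies in the boundary of the convex set $\{\gamma<R\}$. That boundary is null.

For Axelrod's payoffs, $W_1=1+4U$. In a game of two rounds, defecting twice yields $6$ on average. Cooperating in the first round costs at most $2$, while with positive probability it raises the expected payoff of the second round by more than $2$. So $a_2>6$, and $\gamma>3=R$. \done

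\section{The Abundance of Good Plans}

From now on $\pp$ is uniformly distributed on $\cA_n$, and $n$ is large in terms of the payoffs. The letter $\delta$ denotes positive constants which depend only on the payoffs and may change from line to line. Theorem \ref{main} follows from the three propositions of this section, together with $\cG_n\subset\cN_n$.

A \emph{path} is a state together with a word to be appended to it. Its \emph{weight} is the product of the factors $p_\om(x)$ over its steps $\om\to\om\cdot xy$. Whatever Y does, the conditional probability that the play follows a path, given that it is at the initial state, is at most the weight. A path is \emph{simple} if its steps start from distinct states. The factors of a simple path are independent and uniform, except for at most one factor, which comes from $o$.

We begin with the two lower bounds. They hold for all payoffs.

\begin{prop}\label{lower}
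For large $n$, $\ \vol\cG_n\ge\frac12e^{-7n2^n}$ and $1-\vol\cN_n\ge\frac12e^{-7n}$.
\end{prop}

\pf Suppose that a finite Markov chain leaves a set $\cT$ with probability at most $\epsilon$ at each step, and reaches $\cT$ from every state in mean time at most $\tau$. Decomposing according to the last visit to $\cT$, we see that any stationary distribution gives mass at most $\epsilon\tau$ to the complement of $\cT$.

Let $\cT$ be the set of the $2^n$ states in which all of the plays of X are $d$. Consider the paths which start outside $\cT\cup\{o\}$, in which X always defects, and which stop on entering $\cT$. There are at most $8^n$ of them. Each has at most $n$ steps, avoids $o$, and is simple, since the final run of defections by X grows at each step. As $\E U^{-1/2}=2$, such a path has weight less than $e^{-6n}$ with probability at most $2^ne^{-3n}$. Since $16<e^3$, with probability at least $\frac12$ all of these weights are at least $e^{-6n}$.

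Independently, with probability $e^{-7n2^n}$, we have $p_\om\le e^{-7n}$ throughout $\cT$. When both events occur, every test satisfies the hypothesis above with $\epsilon=e^{-7n}$ and $\tau=(n+1)e^{6n}$. The extra step allows for leaving $o$. So every test has $s_Y\le P+(n+1)e^{-n}<R$, and $\pp$ is good.

For the second bound let $\cT$ consist of the one state $(cd,\dots,cd)$. Use the paths which append $cd$ until they reach $\cT$. They are simple, and a factor from $o$ equals $1$. Again, with probability at least $\frac12$, all of their weights are at least $e^{-6n}$. Independently, with probability $e^{-7n}$, we have $p_\om\ge1-e^{-7n}$ on $\cT$. Then by always defecting Y obtains $s_Y\ge1-(n+1)e^{-n}>R$. \done

Below the threshold, we compare the play with the tree of Section 3. The comparison fails along periodic stretches of play, so we must show that Y cannot make these frequent.

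\begin{prop}\label{below}
If $\gamma<R$, then $1-\vol\cG_n\le e^{-\delta n}$ for large $n$.
\end{prop}

\pf Put $\epsilon=(R-\gamma)/2$ and $\lambda=25/\epsilon$, and fix a positive integer $L\ge\ln C(\lambda)$. Let $m=\lfloor n/4\rfloor$ and $K=L(\lfloor m/L\rfloor-1)$, so that $K\ge n/5$ and $K+L\le m$. Let $\theta=e^{-6}/(5\cdot4^7)$ and $\zeta=e^{-\theta n/2}$.

Let $V(\om)$ be the largest expected total payoff of Y in $L$ rounds from $\om$. It is given by the recursion (\ref{rec}) with the labels $p_{\om\cdot w}$, $|w|<L$. Call a word $z_{1-n}\cdots z_K$ \emph{plain} if no string of $n-L$ consecutive letters occurs in it at two different positions. As usual, $\om_t$ denotes the $n$ letters ending with $z_t$.

\vspace{.2cm}
\emph{Step 1. Except with probability $e^{-\delta n}$, the plan has the following properties.}
\begin{itemize}
\item[(i)] Every simple path of length $m$ has weight at most $\zeta^2$.
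\item[(ii)] Every simple closed path of length at most $m$, other than the loop at $o$, has weight at most $1-\zeta$.
\item[(iii)] Every plain word has $V(\om_0)+V(\om_L)+\dots+V(\om_{K-L})\le(\gamma+\epsilon)K$.
\end{itemize}

A product of $m-1$ independent uniform variables exceeds $e^{-\theta n}$ with probability at most $(\theta n)^{m-1}/(m-1)!\le(5e\theta)^{m-1}$. There are at most $4^{n+m}\le4^{7(m-1)}$ paths. So (i) fails with probability at most $e^{-5(m-1)}\le e^{-n}$.

A closed path of length $\ell$ is determined by its word. Those in (ii) avoid $o$, since a closed path through $o$ of length at most $n$ has only the letter $cc$. So (ii) fails with probability at most $\sum_{\ell\ge1}(4\zeta)^\ell\le8\zeta$.

For (iii), fix a plain word and consider the states $\om_t\cdot w$, with $t=0,L,\dots,K-L$ and $|w|<L$. The first $n-L$ letters of $\om_t\cdot w$ form the string of the word which ends at time $t+|w|-L$. Hence the state determines $t+|w|$, and so it determines $t$ and $w$. None of these states is $o$, for otherwise the word would contain $n-L+1$ consecutive letters $cc$. So the terms in (iii) are independent copies of $W_L$. Since $a_L\le\gamma L$, Proposition \ref{mgf} shows that (iii) fails with probability at most
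\[
4^{n+K}\,e^{-\lambda\epsilon K}\,C(\lambda)^{K/L}\ \le\ 4^{5n/4}e^{-5n}e^{n/4}\ \le\ e^{-n}.
\]

\emph{Step 2. A plan with these properties is good.} Fix such a plan and a test, and let $(z_t)_{t\in\mathbb Z}$ be the stationary sequence of outcomes. For $1\le\ell\le m$, call $t$ an \emph{$\ell$-match} if $z_t=z_{t-\ell}$. From each state there is just one way to continue by $\ell$-matches. After $n$ consecutive $\ell$-matches, this continuation runs around a simple closed path whose length divides $\ell$. The loop at $o$ cannot be followed, because Y defects there. So by (ii), each further $\ell$ matches have conditional probability at most $1-\zeta$. In particular, almost surely no run of $\ell$-matches extends infinitely far back.

Suppose that $0$ is not an $\ell$-match, while $1,\dots,i$ are, with $i\ge m$. Then $\om_0,\dots,\om_{m-1}$ are distinct. Indeed, for $t<m$ we have $t+\ell<n$, so the last failure to match is visible in $\om_t$, and it lies $t$ places from the end. By (i) and the previous paragraph, this event has probability at most
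\[
\zeta^2(1-\zeta)^{\lfloor(i-n)_+/\ell\rfloor}.
\]
Sum over $i\ge m$ and use stationarity. A given time ends a run of at least $m$ consecutive $\ell$-matches with probability at most $\zeta^2(n+\ell/\zeta)\le2n\zeta$.

If $z_{1-n}\cdots z_K$ is not plain, then such a run occurs for one of at most $m$ values of $\ell$ and one of at most $m$ ending times. This has probability at most $n^3\zeta$. Since $V\le L$, property (iii) now gives
\[
Ks_Y\ =\ \E\sum_{t=1}^Ku(z_t)\ \le\ \E\big[V(\om_0)+\dots+V(\om_{K-L})\big]\ \le\ (\gamma+\epsilon+n^3\zeta)K.
\]
So $s_Y<R$ for every test, and Theorem \ref{char} applies. \done

Above the threshold, we must rule out traps like the one in Proposition \ref{lower}, except at a cost of order $n2^n$ in the exponent. A weak potential has to be small on at least $2^n$ states, and, unless that cost is paid, on most of a somewhat larger set. We show that from this larger set Y can make a profit for an exponentially long time, which forces the potential to be large. The estimate for the profit runs many independent walkers in one random environment. This method is familiar from random walks on random directed graphs; see Bordenave, Caputo and Salez [2].

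\begin{prop}\label{above}
If $\gamma>R$, then $\vol\cN_n\le e^{-\delta n2^n}$ for large $n$.
\end{prop}

\pf Put $\beta=(\gamma-R)/8$, and fix $L\ge2$ with $a_{L-1}/L\ge R+4\beta$. Let
\[
j=\lceil6\log_2n\rceil,\qquad K=L\lfloor2^{n/(8L)}\rfloor,\qquad N=n^22^n,\qquad\eta=\frac{\beta\ln2}{32L}.
\]

A \emph{selector} $\phi$ assigns a play $x_i=\phi(y_1,\dots,y_i)$ to each sequence of $i$ plays of Y, for $1\le i\le n$. There are fewer than $2^{2^{n+1}}$ selectors. Given $\phi$, choose $y_1,\dots,y_n$ by fair coins and form the state $\om^0=(x_1y_1,\dots,x_ny_n)$. Then append $j$ independent uniform letters of $Z$, one at a time, to obtain $\om^1,\dots,\om^j$. Let $\mu_\phi$ be the law of $\om^j$.

The \emph{block plan} of Y divides time into blocks of $L$ rounds. In the first round of a block Y tosses a fair coin. In the other $L-1$ rounds she maximizes her expected payoff for the rest of the block, breaking ties in favor of $d$. For a block starting at $\om$, her rule is a fixed function of the labels $p_{\om\cdot w}$, $|w|<L$. Let $J(\om)\in[-1,1]$ be the expected average of $r$ over $K$ rounds when the block plan meets $\pp$, starting at $\om$.

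For $\om\ne o$ put $\chi_\om=-\ln(2\min(p_\om,1-p_\om))$, and put $\chi_o=0$. Let $m_\om=\sum_{i<j}\Pr(\om^i=\om)$. We will prove, for each fixed selector, the following two estimates for the random plan:
\begin{align}
\Pr\Big(\sum_\om m_\om\chi_\om>2j+\eta n\Big)\ &\le\ e^{-\eta n2^{n-2}},\label{estA}\\
\Pr\Big(\int J\,d\mu_\phi\le2\beta\Big)\ &\le\ e^{-\delta N}.\label{estB}
\end{align}

\emph{Step 1. The estimates imply the proposition.} By a union bound, except with probability $e^{-\delta n2^n}$, neither event occurs for any selector. Suppose that such a plan, lying in the open cube, has a weak potential $h$. We may assume that $\min h=0$. Since $r\ge-1$,
\begin{equation}\label{drift}
\sum_xp_\om(x)\,h(\om\cdot xy)\ \le\ h(\om)+1\qquad\mbox{for all }(\om,y).
\end{equation}
Start at a zero of $h$, and answer each $y$ with an $x$ that minimizes $h(\om\cdot xy)$. In $n$ steps this defines a selector $\phi$ for which $h(\om^0)\le n$ always.

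For $\om\ne o$, inequality (\ref{drift}) also gives
\[
h(\om\cdot xy)+1\ \le\ \frac{h(\om)+2}{p_\om(x)}\ \le\ 4e^{\chi_\om}\,(h(\om)+1).
\]
So, unless one of $\om^0,\dots,\om^{j-1}$ is $o$,
\[
h(\om^j)\ \le\ (n+1)\,4^j\exp\Big(\sum_{i<j}\chi_{\om^i}\Big).
\]
We have $\Pr(\om^i=\om)\le2^{-(n-i)}4^{-i}$, and so $m_\om\le2^{1-n}$ for every $\om$. Thus $o$ occurs with probability at most $\beta/2$. The sum in the exponent is nonnegative, with mean at most $2j+\eta n$. By Markov's inequality, outside a set of $\mu_\phi$-measure at most $\beta$,
\[
h\ \le\ (n+1)\,4^j\,e^{4j/\beta}\,2^{n/(16L)}\ \le\ \beta K.
\]
But (\ref{tele}) gives $KJ\le h$ at every state. Hence $\int J\,d\mu_\phi\le2\beta$, a contradiction. By Theorem \ref{char} the plan is not of Nash type.

\vspace{.2cm}
\emph{Step 2. Proof of (\ref{estA}).} The $\chi_\om$ with $\om\ne o$ are independent exponential variables of mean $1$. So $\E e^{t\chi_\om}\le e^{2t}$ for $0\le t\le\frac12$. Since $m_\om\le2^{1-n}$ and $\sum m_\om=j$,
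\[
\E\exp\Big(2^{n-2}\sum_\om m_\om\chi_\om\Big)\ \le\ \exp(2^{n-2}\cdot2j).
\]
Markov's inequality gives (\ref{estA}).

\vspace{.2cm}
\emph{Step 3. Real and ideal walkers.} A \emph{real walker} draws a starting state from $\mu_\phi$ by the procedure above, and then plays $K$ rounds of the block plan against $\pp$. Its \emph{private data} are its starting letters, the coins of Y, and one uniform threshold for each round. X cooperates when the threshold is below the current label. Take $N$ real walkers with the same $\pp$ and independent private data. Let $\hat J$ be the average of $r$ over all of their rounds. If $\int J\,d\mu_\phi\le2\beta$, Chebyshev's inequality gives $\hat J\le\frac52\beta$ with conditional probability at least $\frac12$. So (\ref{estB}) will follow from
\begin{equation}\label{estC}
\Pr\big(\hat J\le\tfrac52\beta\big)\ \le\ e^{-\delta N}.
\end{equation}

An \emph{ideal walker} behaves in the same way, except that at the start $t$ of each block it replaces the labels $p_{\om_t\cdot w}$, $|w|<L$, by fresh independent uniform variables. We call $(t,w)$ a \emph{query} and $\om_t\cdot w$ its \emph{address}. The query is \emph{early} if $t\le n/2$ and \emph{late} otherwise. A walker makes at most $4^Ln$ early queries and at most $4^LK$ queries in all.

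The blocks of an ideal walker are independent and identically distributed, and they are independent of its start. Each has expected payoff at least $a_{L-1}$. So the walker's average of $r$ has mean at least $4\beta$. A given word of length $L$ occurs as a block with probability at most $2^{-L-1}$. Indeed, the coin contributes $\frac12$, and the $L$ plays of X contribute independent uniform factors of mean $\frac12$.

The walker's sequence consists of $n$ selector letters, $j$ uniform letters, and then the blocks. Given all earlier letters, a prescribed selector letter has probability at most $\frac12$, a prescribed uniform letter has probability $\frac14$, and a prescribed block has probability at most $2^{-L-1}$.

Fixing the address of a query $(t,w)$ prescribes the last $n-L$ letters up to time $t$. For an early query these include all $j$ uniform letters. For a late query they include at least $n/(2L)$ complete blocks. Discarding at most one incomplete block, we obtain, for every state $\om$,
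\begin{equation}\label{spread}
\Pr(\om_t\cdot w=\om)\ \le\
\begin{cases}4^L\,2^{-n-j}&\mbox{for an early query,}\\ 4^L\,2^{-n-n/(2L)}&\mbox{for a late query.}\end{cases}
\end{equation}

Suppose that two different queries of one walker have the same address. They cannot have the same value of $t+|w|$, for then they would have the same $t$ and different final letters. So the first $n-L$ letters of the address occur at two different positions in the walker's sequence. For given positions, each letter of the later occurrence is prescribed by earlier letters. Discarding at most two incomplete blocks, we see that this has probability at most $2^{-(n-3L)}$. There are at most $K^2$ pairs of positions.

\vspace{.2cm}
\emph{Step 4. Proof of (\ref{estC}).} Take $N$ independent ideal walkers. Call one of them \emph{spoiled} if any of the following happens.
\begin{itemize}
\item[(i)] Two of its queries have the same address, or one has address $o$.
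\item[(ii)] One of its early addresses is an early address of another walker.
\item[(iii)] One of its late addresses is an address of another walker.
\end{itemize}
Condition on any set of other walkers, and count only coincidences with that set. By Step 3, the three probabilities are at most
\[
(8^LK^2+16^LK)\,2^{-n},\qquad 64^Ln^2N\,2^{-n-j},\qquad 64^LK^2N\,2^{-n-n/(2L)}.
\]
Their sum $\epsilon_n$ tends to $0$, by the choice of $j$, $K$ and $N$.

Reveal the walkers in increasing order. The number spoiled by (i), or through a walker of smaller index, is stochastically dominated by a binomial variable with parameters $N$ and $\epsilon_n$. Revealing them in decreasing order gives the same bound for those spoiled through a walker of larger index. Now apply Hoeffding's inequality to these two binomials and to the walkers' averages. Except with probability $e^{-\delta N}$, at most $\beta N/2$ walkers are spoiled, and the average of $r$ over all of the ideal walkers exceeds $\frac72\beta$.

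It remains to couple the two models. List all of the early queries, walker by walker and block by block. Then list all of the late queries in the same way. When an address $\om\ne o$ appears for the first time, let $p_\om$ be the variable drawn for that query. Fill in the unused coordinates with independent uniform variables, and set $p_o=1$. Given the private data, each address is determined by variables which come earlier in the list, and the variable drawn for it is independent of these. So $\pp$ is uniform on $\cA_n$ and independent of the private data. Run the real walkers with this $\pp$ and the same private data.

Every query of an unspoiled walker is the first appearance of its address, and that address is not $o$. By induction on the blocks, such a walker coincides with its real counterpart. A spoiled walker's average of $r$ changes by at most $2$. So, except with probability $e^{-\delta N}$, we have $\hat J>\frac72\beta-\beta$. This is (\ref{estC}), and the proof is complete. \done

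\noindent{\bfseries Remark:} In work on partner strategies it is usual to ask only that Y cannot gain when the game opens with mutual cooperation. For a plan in the open cube this is the same as being of Nash type. Indeed, by defecting once and then making the plays listed for her in a given state, Y reaches that state with positive probability, and she can repeat the attempt until it succeeds. So Theorem \ref{main} also describes the volume of the partner strategies of memory $n$.

\begin{ques}
Our estimates leave the following open.
\end{ques}
\begin{itemize}
\item How does $\vol\cG_n$ behave when $\gamma=R$?
\item Do $n^{-1}\ln(1-\vol\cG_n)$ for $\gamma<R$, and $(n2^n)^{-1}\ln\vol\cG_n$ for $\gamma>R$, converge?
\item What is the exact value of $b^*$?
\end{itemize}

\section*{References}

\begin{itemize}
\item[1.] E. Akin, (2016) The iterated Prisoner's Dilemma: good strategies and their dynamics, in \emph{Ergodic Theory, Advances in Dynamical Systems}, de Gruyter, Berlin, 77--107; arXiv:1211.0969.

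\item[2.] C. Bordenave, P. Caputo, J. Salez, (2018) Random walk on sparse random digraphs, Probab. Theory Related Fields {\bfseries 170}, 933--960.

\item[3.] F. M. Dekking, B. Host, (1991) Limit distributions for minimal displacement of branching random walks, Probab. Theory Related Fields {\bfseries 90}, 403--426.

\item[4.] N. E. Glynatsi, M. A. Nowak, C. Hilbe, (2024) Conditional cooperation with longer memory, arXiv:2402.02437.

\item[5.] C. Hilbe, L. A. Martinez-Vaquero, K. Chatterjee, M. A. Nowak, (2017) Memory-$n$ strategies of direct reciprocity, PNAS {\bfseries 114}, 4715--4720.

\item[6.] C. Hilbe, M. A. Nowak, K. Sigmund, (2013) Evolution of extortion in iterated Prisoner's Dilemma games, PNAS {\bfseries 110}, 6913--6918.

\item[7.] C. Hilbe, A. Traulsen, K. Sigmund, (2015) Partners or rivals? Strategies for the iterated prisoner's dilemma, Games Econom. Behav. {\bfseries 92}, 41--52.

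\item[8.] F. Lesigang, C. Hilbe, N. E. Glynatsi, (2026) Characterisation of reactive Nash equilibria in repeated additive games, arXiv:2606.27653.

\item[9.] R. Lev\'insk\'y, A. Neyman, M. Zelen\'y, (2020) Should I remember more than you? Best responses to factored strategies, Internat. J. Game Theory {\bfseries 49}, 1105--1124.

\item[10.] J. M\"uller, G. Mont\'ufar, (2021) The geometry of memoryless stochastic policy optimization in infinite-horizon POMDPs, arXiv:2110.07409.

\item[11.] W. Press, F. Dyson, (2012) Iterated Prisoner's Dilemma contains strategies that dominate any evolutionary opponent, PNAS {\bfseries 109}, 10409--10413.

\item[12.] M. L. Puterman, \emph{Markov Decision Processes}, Wiley, New York, NY, 1994.

\item[13.] A. J. Stewart, J. B. Plotkin, (2014) Small games and long memories promote cooperation, arXiv:1407.1022.

\item[14.] S. Wang, F. Lin, (2019) Pure strategy best responses to mixed strategies in repeated games, arXiv:1902.09066.

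\item[15.] S. Zeng, T. T. Doan, J. Romberg, (2023) Connected superlevel set in (deep) reinforcement learning and its application to minimax theorems, arXiv:2303.12981.
\end{itemize}

\end{document}
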